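# DOMAIN DECOMPOSITION FOR NON-SMOOTH CONVEX MINIMIZATION WITHOUT UNIFORM ELLIPTICITY AND ITS APPLICATION TO PERFECT PLASTICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carstensen's convergence theorem for the Schwarz alternating method is extended to functionals that are not uniformly elliptic, need not have a minimizer, and may be non-smooth in overlapping components. The main consequence concerns one time step of small-strain plasticity in two or three dimensions, with clamped boundary and fixed overlapping subdomains. Under a safe-load condition, the energy error after $n$ sweeps is $O(1/n)$, uniformly in the hardening modulus $\kappa\ge0$ and in the mesh size of shape-regular lowest-order finite elements. Perfect plasticity is included. For small $\kappa>0$ the contraction number is $1-c\kappa$ in place of $1-c\kappa^2$. Examples for the continuous problem show that both orders are optimal in the worst case, and that there is no $\kappa$-uniform rate if displacements and plastic strains are updated separately.

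*Key words and phrases.* domain decomposition, convex minimization, perfect plasticity, vanishing hardening, Korn inequality.

## 1. Introduction

Building on work of Lions [L], Carstensen [C, Theorem 2.1] proved linear convergence of the Schwarz alternating method for $f=\phi+\psi$. There $\phi$ is smooth and uniformly elliptic, and the convex functional $\psi$ acts only on components that are decomposed without overlap. In plasticity, the ellipticity constant is at most of the order of the hardening modulus $\kappa$. The resulting contraction number is independent of the mesh size $h$, but it is no better than $1-c\kappa^2$. Perfect plasticity, $\kappa=0$, is explicitly excluded in [C, Example 4.3].

The theory has since been extended in several directions. For uniformly convex problems, Tai and Xu [TX] treat smooth functionals, and Badea, Tai and Wang [BTW] and Badea and Krause [BK] admit constraints and non-smooth terms on overlapping subspaces. Without uniform convexity, $O(1/n)$ estimates are known for block coordinate methods [BT, HWRL] and for additive and randomized subspace correction [P1, JPX]. Their constants involve the radius of a level set in the norm of the underlying space. In plasticity this norm is that of $H^1\times L^2$, and the radius is not uniformly bounded as $h,\kappa\to0$, because the strain can concentrate in slip bands. For quadratic, possibly semidefinite $\phi$, Park [P2] has recently obtained an identity for the sharp contraction number and abstract conditions for sublinear rates. Fast solvers for plasticity are developed in [Sa]. We know of no convergence rate for a Schwarz method in plasticity that is uniform in both $h$ and $\kappa$.

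This paper proves such a rate. Consider a clamped body in dimension two or three, and let displacement and plastic strain be corrected together on fixed overlapping subdomains. Then the energy error $\delta_n$ after $n$ sweeps satisfies

$$\delta_n\le C/n\quad\text{(safe load, }\kappa\ge0),\qquad\qquad \delta_n\le(1-c\kappa)^n\delta_0\quad(0<\kappa\le1),$$

with constants independent of $\kappa$ and of the shape-regular mesh (Theorem 5.1). For the continuous problem, neither order can be improved, and the separate updates of displacement and plastic strain in [C, §§5.1, 5.2] admit no $\kappa$-uniform rate (Theorem 5.2).

The main obstacle is that a safe load bounds the strain only in $L^1$. In three dimensions this controls the displacement in $L^{3/2}$, whereas a partition of unity argument needs $L^2$. We show that the displacement is controlled in $L^2$ on most planes, and we place the gradients of the partition of unity on those planes. This partition enters only the proof, not the algorithm.

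The general convergence theorem, which contains that of [C], is stated in §2 and proved in §3. The model is described in §4, and the results on plasticity are proved in §5.

## 2. General result

Let $X_1,\dots,X_J$ be subspaces of a real vector space $X$ with a *seminorm* $\|\cdot\|_X$. Let $\phi:X\to\mathbb R$ have linear derivatives $D\phi(x;\cdot)$ such that, for some $L>0$ and all $x,y\in X$,

$$0\le D(y,x):=\phi(y)-\phi(x)-D\phi(x;y-x)\le \tfrac L2\|y-x\|_X^2. \tag{2.1}$$

Let $\psi:X\to(-\infty,\infty]$ be convex, and suppose that $f:=\phi+\psi$ has a finite infimum. The infimum need not be attained. Fix a tolerance $\lambda\ge0$.

**Algorithm 2.1.** *Start from $z_0$ with $f(z_0)<\infty$. For $n=0,1,\dots$ and $j=1,\dots,J$, put $\nu=n+j/J$ and choose $z_\nu\in z_{\nu-1/J}+X_j$ with*

$$f(z_\nu)-\inf_{z_{\nu-1/J}+X_j}f\ \le\ \lambda\,\big(f(z_{\nu-1/J})-f(z_\nu)\big). \tag{2.2}$$

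**Remark 2.1.** For $\lambda=0$ this is the algorithm of [C], and local minimizers must exist. For $\lambda>0$ a choice is always possible. In both cases the energies do not increase.

Write $\delta_n:=f(z_n)-\inf f$ and $\Delta_n:=\delta_n-\delta_{n+1}$. Within sweep $n$, abbreviate $z^j:=z_{n+j/J}$ for $j=0,\dots,J$.

**Definition 2.1.** *Let $f(y)<\infty$. A splitting of $y$ in sweep $n$ is a family $s_0=0,\ s_1,\dots,\ s_J=y-z^J$ such that $\eta_j:=s_j-s_{j-1}\in X_j$ and*

$$\sum_{j=1}^J\big(\psi(z^j+\eta_j)-\psi(z^j)\big)\le\psi(y)-\psi(z^J). \tag{2.3}$$

*Let $K_n(y)^2\in[0,\infty]$ be the infimum of $\sum_{j=1}^J\|s_j\|_X^2$ over all splittings.*

Conditions of the type (2.3) go back to [BTW, BK]. It is essential below that $K_n$ involves only a seminorm and that the splitting may depend nonlinearly on $y$.

**Theorem 2.1.** *Put $c_\lambda:=2\sqrt{1+2\lambda}+2\sqrt{2\lambda}$.*

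*(a) If $K_n(y)<\infty$, then*

$$f(z_{n+1})-f(y)+D(y,z_{n+1})\le c_\lambda K_n(y)\sqrt{L\Delta_n}+2\lambda\Delta_n. \tag{2.4}$$

*(b) Suppose that, for every $n$ and every $y$ with $f(y)\le f(z_{n+1})$, one has $K_n(y)\le R$, respectively $K_n(y)^2\le\Lambda\delta_n$. Then, for $n\ge1$,*

$$\delta_n\le\frac{(2+4\lambda)\delta_0+c_\lambda^2LR^2}{n},\qquad\text{respectively}\qquad \delta_n\le\Big(1-\frac1{2+4\lambda+c_\lambda^2L\Lambda}\Big)^n\delta_0 .$$

The hypotheses of [C, Theorem 2.1] form the following special case.

**Corollary 2.1.** *Let $X$ be normed, let $z$ minimize $f$, and let $\lambda=0$. Assume that $D\phi$ is $L$-Lipschitz and $D(y,x)\ge\alpha\|y-x\|_X^2$ with $\alpha>0$. Let linear maps $P_j:X\to X_j$ sum to the identity, with all partial sums of norm at most $C_X$. Suppose that, for $x_j\in X_j$ and $y_j\in\sum_{k\ne j}X_k$,*

$$\psi\Big(\sum_jx_j\Big)=\sum_j\psi(x_j),\qquad \psi(x_j+P_jy_j)=\psi(x_j). \tag{2.5}$$

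*Then $\alpha\|z-z_\nu\|_X^2\le\delta_0\,\big(\gamma/(1+\gamma)\big)^{\lfloor\nu\rfloor}$ with $\gamma=JC_X^2L/\alpha$.*

**Remark 2.2.** The constant in [C] is $JC_X^2L^2/(2\alpha^2)$, which is larger by the factor $L/(2\alpha)\ge1$. This gain comes from the gradient inequality (3.1), whose use is familiar from block coordinate minimization [HWRL]. The argument of §3 follows the pattern of the works cited above. The principal new step is the uniform bound on $K_n$ in §5.

## 3. Proof of the theorem

By (2.1), for all $x,x',\eta\in X$,

$$\phi(x')+D\phi(x';x+\eta-x')\le\phi(x+\eta)\le\phi(x)+D\phi(x;\eta)+\tfrac L2\|\eta\|_X^2 .$$

Replacing $\eta$ by $t\eta$ and optimizing over $t\in\mathbb R$ gives

$$|D\phi(x;\eta)-D\phi(x';\eta)|\le\sqrt{2L\,D(x,x')}\;\|\eta\|_X. \tag{3.1}$$

Put $d_j:=f(z^{j-1})-f(z^j)$, so that $\sum_jd_j=\Delta_n$. The midpoint $\bar z$ of $z^{j-1}$ and $z^j$ competes in (2.2). Since $\psi$ is convex,

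$$D(z^{j-1},\bar z)+D(z^j,\bar z)\le f(z^{j-1})+f(z^j)-2f(\bar z)\le(1+2\lambda)d_j. \tag{3.2}$$

Two applications of (3.1) yield

$$|D\phi(z^{j-1};\eta)-D\phi(z^j;\eta)|\le2\sqrt{(1+2\lambda)Ld_j}\;\|\eta\|_X. \tag{3.3}$$

Take a splitting of $y$, put $K^2:=\sum_j\|s_j\|_X^2$, and let $0<t\le1$. The point $z^j+t\eta_j$ also competes in (2.2). Hence

$$-\lambda d_j\le t\big(D\phi(z^j;\eta_j)+\psi(z^j+\eta_j)-\psi(z^j)\big)+\tfrac L2t^2\|\eta_j\|_X^2 .$$

Divide by $t$ and sum over $j$. By (2.3) and $\sum_j\|\eta_j\|_X^2\le4K^2$,

$$\psi(z^J)-\psi(y)\le\sum_{j=1}^JD\phi(z^j;\eta_j)+\lambda\Delta_n/t+2LtK^2 .$$

The left-hand side of (2.4) equals $\psi(z^J)-\psi(y)-D\phi(z^J;s_J)$. After summation by parts, it is therefore at most

$$\sum_{j=1}^{J-1}\big(D\phi(z^j;s_j)-D\phi(z^{j+1};s_j)\big)+\lambda\Delta_n/t+2LtK^2 .$$

By (3.3), the sum is at most $2K\sqrt{(1+2\lambda)L\Delta_n}$. The infimum of the other two terms over $0<t\le1$ is at most $2K\sqrt{2\lambda L\Delta_n}+2\lambda\Delta_n$. This proves (a).

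For (b), assume $\delta_{n+1}>0$, and let $B$ denote $R^2$, respectively $\Lambda\delta_n$. Letting $f(y)\to\inf f$ in (2.4) gives

$$\delta_n\le c_\lambda\sqrt{LB\Delta_n}+(1+2\lambda)\Delta_n .$$

Young's inequality then shows

$$\delta_n\le\big(2+4\lambda+c_\lambda^2LB/\delta_n\big)\Delta_n. \tag{3.4}$$

For $B=\Lambda\delta_n$ this is the claimed contraction. For $B=R^2$ it gives

$$\frac1{\delta_{n+1}}-\frac1{\delta_n}\ge\frac{\Delta_n}{\delta_n^2}\ge\frac1{(2+4\lambda)\delta_0+c_\lambda^2LR^2},$$

and summation proves (b). □

*Proof of Corollary 2.1.* Choose $\eta_j:=P_j(z-z^J)$. Since $z^j-z^J\in\sum_{k>j}X_k$, the two identities in (2.5) give

$$\psi(z^j+\eta_j)-\psi(z^j)=\psi(P_jz^j+\eta_j)-\psi(P_jz^j)=\psi(P_jz)-\psi(P_jz^J).$$

Thus (2.3) holds, and $K_n(z)\le\sqrt J\,C_X\,\epsilon$ with $\epsilon:=\|z-z_{n+1}\|_X$. By (2.4),

$$\delta_{n+1}+\alpha\epsilon^2\le2C_X\epsilon\sqrt{JL\Delta_n}\le\alpha\epsilon^2+\gamma\Delta_n .$$

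Hence $\delta_{n+1}\le\delta_n\gamma/(1+\gamma)$. Finally, optimality of $z$ gives $\alpha\|z-z_\nu\|_X^2\le f(z_\nu)-f(z)\le\delta_{\lfloor\nu\rfloor}$. □

## 4. Elastoplasticity

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain. Write $\mathbb S$ for the symmetric $d\times d$ matrices and $\|\cdot\|_r$ for the $L^r$ norm. The unknown $z=(u,p)$ consists of the displacement and the plastic strain. We treat two cases.

- In the *continuous case*, $X=H_0^1(\Omega)^d\times L^2(\Omega;\mathbb S)$.
- In the *discrete case*, $\Omega$ carries a conforming simplicial triangulation. Then $X$ is the subspace of pairs with $u$ piecewise affine and $p$ piecewise constant. Constants may depend on shape regularity, but quasi-uniformity is not required.

Displacements are extended by zero to $\mathbb R^d$. With the symmetric gradient $\varepsilon(u)$, define the elastic strain and the seminorm by

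$$e(z):=\varepsilon(u)-p,\qquad\|z\|_X:=\|e(z)\|_2 .$$

One implicit time step amounts to minimizing $f=\phi+\psi$, where

$$\phi(z):=\Phi(e(z)),\qquad\psi(z):=\int_\Omega W(x,p(x))\,dx. \tag{4.1}$$

We make three assumptions.

**(H1)** The functional $\Phi:L^2(\Omega;\mathbb S)\to\mathbb R$ is Fréchet differentiable. For some $\alpha,L>0$,
$$\alpha\|e'-e\|_2^2\le\Phi(e')-\Phi(e)-D\Phi(e;e'-e)\le\tfrac L2\|e'-e\|_2^2 .$$

**(H2)** The function $W:\Omega\times\mathbb S\to(-\infty,\infty]$ is a normal integrand, and $W(x,\cdot)-\frac\kappa2|\cdot|^2$ is convex for some $\kappa\ge0$.

**(H3)** There are $\mu\ge0$ and $m\in L^1(\Omega)$ with $W(x,p)\ge\mu|p|-m(x)$.

We call $\kappa$ the hardening modulus, and we call the load *safe* if $\mu>0$.

**Example 4.1 (von Mises plasticity).** Write the load as $\int_\Omega\tau:\varepsilon(u)\,dx$, where $\tau\in L^2(\Omega;\mathbb S)$ and $|\operatorname{dev}\tau|\le\sigma_y-\mu$ for the yield stress $\sigma_y(x)$. Let $\mathbb C$ be the elasticity tensor, and let $p^\circ\in L^2(\Omega;\mathbb S)$ be the trace-free plastic strain of the preceding time step. Kinematic hardening corresponds to

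$$\Phi(e)=\int_\Omega\big(\tfrac12\mathbb Ce:e-\tau:e\big)dx,\qquad W(x,p)=\sigma_y|p-p^\circ|+\tfrac\kappa2|p|^2-\tau:p,$$

with $W=\infty$ if $\operatorname{tr}p\ne0$. For isotropic hardening, replace $\frac\kappa2|p|^2$ by $\frac12(a^\circ+\sqrt\kappa\,|p-p^\circ|)^2$, where $a^\circ\ge0$. Perfect plasticity is the case $\kappa=0$. In all three models, (H3) holds with $m=\mu|p^\circ|+|\tau:p^\circ|$. We allow $\sigma_y=\infty$ in purely elastic regions, meaning that $p=p^\circ$ there.

Given the initial value $z_0$, put

$$E_0:=f(z_0)-\min\Phi+\|m\|_1 .$$

By (H3),

$$\delta_0\le E_0,\qquad\text{and}\qquad\mu\|p\|_1\le E_0\quad\text{whenever }f(u,p)\le f(z_0). \tag{4.2}$$

Comparing $z$ and $z'$ with their midpoint gives

$$\tfrac\alpha2\|z-z'\|_X^2+\tfrac\kappa4\|p-p'\|_2^2\le f(z)+f(z')-2\inf f. \tag{4.3}$$

In particular, the elastic strains of all minimizing sequences have a common limit $e_*$ in $L^2$, even if $f$ has no minimizer. Moreover,

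$$\tfrac\alpha2\|e(z_n)-e_*\|_2^2\le\delta_n. \tag{4.4}$$

Thus energy estimates also control the stress $\mathbb Ce(z_n)$ in Example 4.1.

## 5. Domain decomposition in plasticity

### 5.1. Overlapping subdomains

Let $\Omega_1,\dots,\Omega_J\subset\Omega$ be open sets with overlap $\varrho>0$. This means that for every $x\in\Omega$ there is a $j$ with $B(x,\varrho)\cap\Omega\subset\Omega_j$. In the discrete case, each $\Omega_j$ is the interior of a union of elements. Define

$$X_j:=\{(u,p)\in X:\ u=0\text{ and }p=0\text{ a.e. in }\Omega\setminus\Omega_j\}. \tag{5.1}$$

In contrast to [C], the plastic strains overlap as well.

**Theorem 5.1.** *Let $d\in\{2,3\}$, assume (H1)–(H3), and put $\beta:=J^2(1+|\Omega|\varrho^{-d})$. There is a constant $C$, depending only on $\lambda$ and, in the discrete case, on shape regularity, such that Algorithm 2.1 with the subspaces (5.1) has the following properties.*

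*(a) If $\mu>0$, then for every $\kappa\ge0$ and $n\ge1$,*

$$\delta_n\le\frac{C\beta L}{n}\Big(\frac{E_0}{\alpha}+\frac{E_0^2}{\mu^2|\Omega|}\Big). \tag{5.2}$$

*(b) If $\kappa>0$, then*

$$\delta_n\le q^n\delta_0,\qquad q=1-\frac1{C\beta L(1/\alpha+1/\kappa)}. \tag{5.3}$$

The proof occupies §§5.2–5.4. There, $C$ denotes constants with no dependence other than that allowed in the theorem.

### 5.2. A Korn inequality on planes

For $d=2$ we shall use Strauss's inequality [St]:

$$\|w\|_2\le C\|\varepsilon(w)\|_1\qquad(w\in H_0^1(\Omega)^2). \tag{5.4}$$

Its substitute for $d=3$ rests on the next lemma. This is a version of the Korn–Poincaré inequality of Chambolle, Conti and Francfort [CCF], and we use their idea of segments that avoid a small set. A *rigid motion* is an affine field with skew-symmetric gradient.

**Lemma 5.1.** *There is $c_0>0$ with the following property. Let $w\in C^1(\mathbb R^3)^3$, and let $Q$ be a cube of side $\ell$. Let $E\subset Q$ be a countable union of cubes with sides $\ell_i$ satisfying $\sum_i\ell_i^2\le c_0\ell^2$. Then there is a rigid motion $r$ such that*

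$$|w-r|\le C\ell^{-2}\int_{Q\setminus E}|\varepsilon(w)|\,dx$$

*on a subset of $Q$ of measure at least $0.99|Q|$.*

*Proof.* By scaling, let $\ell=1$. Denote the integral by $m_Q$. Draw $x,y$ independently and uniformly from $Q$. For each $t\in[0,1]$, the point $x+t(y-x)$ has density at most $8$.

Suppose the segment $[x,y]$ meets the cube of side $\ell_i$. Then one of the at most $2/\ell_i$ points with $t\in\{0,\ell_i,2\ell_i,\dots\}\cap[0,1]$ lies in the concentric cube of side $5\ell_i$. The segment therefore meets $E$ with probability at most $2000c_0$. Also, the mean of $|\varepsilon(w)|1_{Q\setminus E}$ over the segment has expectation at most $8m_Q$.

Call $(x,y)$ *good* if the segment avoids $E$ and this mean is at most $Mm_Q$. A pair fails to be good with probability at most $2000c_0+8/M$. Integration along the segment shows that good pairs satisfy

$$|(w(x)-w(y))\cdot(x-y)|\le3Mm_Q. \tag{5.5}$$

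Fix four small balls in $Q$ such that any choice of one point from each gives a uniformly nondegenerate tetrahedron. Fix $c_0$ small and $M$ large. By Fubini's theorem and Markov's inequality, we can choose $y_0,\dots,y_3$ in these balls such that all six pairs $(y_a,y_b)$ are good, and all four pairs $(y_a,y)$ are good for $y$ outside a set of measure $0.01$.

Let $G$ be the gradient of the affine interpolant of $w$ at these four points. The six tensors $(y_a-y_b)\otimes(y_a-y_b)$ form a basis of $\mathbb S$. Thus (5.5) gives $|\operatorname{sym}G|\le Cm_Q$, and the rigid motion

$$r(y):=w(y_0)+(\operatorname{skew}G)(y-y_0)$$

satisfies $|w(y_a)-r(y_a)|\le Cm_Q$. For $y$ outside the exceptional set, (5.5) now implies

$$|(w(y)-r(y))\cdot(y-y_a)|\le Cm_Q\qquad(a=0,\dots,3).$$

Subtract the case $a=0$ from the others. Since the vectors $y_a-y_0$ form a basis, $|w(y)-r(y)|\le Cm_Q$. □

**Lemma 5.2.** *For $d=3$, $w\in H^1_0(\Omega)^3$ and $i=1,2,3$,*

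$$\int_{\mathbb R}\|w\|_{L^2(\{x_i=t\})}\,dt\le C\|\varepsilon(w)\|_1. \tag{5.6}$$

*Proof.* By density, let $w$ be smooth with compact support. Put $\chi(x):=|w(x)|/\|w\|_{L^2(\{y_i=x_i\})}$, with $0/0=0$. The left-hand side of (5.6) equals $\int\chi|w|$, and $\chi$ has $L^2$ norm at most one on each plane $\{x_i=t\}$.

For a dyadic cube $Q$ of side $\ell_Q$, set $c_Q:=\ell_Q^{-2}\int_Q\chi$. Then $c_Q^2\le\ell_Q^{-1}\int_Q\chi^2$. Hence the numbers $c_Q^2$ sum to at most one over the cubes with a given projection onto the $i$th axis. Consequently,

$$\sum_{Q'\subset Q,\ \ell_{Q'}=2^{-k}\ell_Q}c_{Q'}^2\le2^k. \tag{5.7}$$

Put $H:=2/\sqrt{c_0}$. Let $E_Q$ be the union of the dyadic cubes $Q'\subset Q$ with

$$c_{Q'}>H(\ell_{Q'}/\ell_Q)^{1/4}.$$

By (5.7), there are at most $H^{-2}2^{3k/2}$ such cubes in generation $k$. Their squared sides therefore sum to at most

$$H^{-2}\ell_Q^2\sum_{k\ge0}2^{-k/2}\le c_0\ell_Q^2 .$$

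Lemma 5.1 provides a rigid motion $r_Q$ for the pair $Q,E_Q$. Write $m_Q:=\int_{Q\setminus E_Q}|\varepsilon(w)|$.

The estimates for $Q$ and its parent $\hat Q$ hold simultaneously on at least $0.91|Q|$ of $Q$. The supremum of an affine function over $Q$ is bounded by a constant times its supremum over any subset of measure at least $|Q|/2$. Thus

$$\sup_Q|r_Q-r_{\hat Q}|\le C\big(\ell_Q^{-2}m_Q+\ell_{\hat Q}^{-2}m_{\hat Q}\big).$$

Along the dyadic cubes containing $x$, the same fact shows that $r_Q(x)\to w(x)$ as $\ell_Q\to0$, by smoothness. It also shows that $r_Q(x)\to0$ as $\ell_Q\to\infty$, by compact support. Telescoping gives $|w(x)|\le C\sum_{Q\ni x}\ell_Q^{-2}m_Q$. Hence

$$\int\chi|w|\le C\sum_Qc_Qm_Q=C\int|\varepsilon(w)(x)|\sum_{Q:\,x\in Q\setminus E_Q}c_Q\ dx .$$

Consider any finite part of the last sum, and let $Q$ be its largest cube. Since $x\notin E_Q$, all its cubes $Q'$ satisfy $c_{Q'}\le H(\ell_{Q'}/\ell_Q)^{1/4}$. The sum is therefore at most $H\sum_{k\ge0}2^{-k/4}\le7H$. □

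### 5.3. An adapted partition of unity

In the discrete case, let $I$ be nodal interpolation, and let $\bar\theta$ be the piecewise constant function that agrees with $\theta$ at the barycentres. In the continuous case, put $I=\mathrm{Id}$ and $\bar\theta=\theta$.

Gaining one dimension by concentrating the gradient of a cut-off function on good slices is an idea taken from Bella and Schäffner [BS]. Partitions of unity adapted to coefficients appear in domain decomposition in [GLS].

**Lemma 5.3.** *Let $w_1,\dots,w_J$ be displacements of elements of $X$, and put $A:=\sum_k\|\varepsilon(w_k)\|_1$. There are Lipschitz functions $\theta_j\ge0$ on $\mathbb R^d$, with $\sum_j\theta_j=1$ and $\theta_j=0$ on $\Omega\setminus\Omega_j$, such that $\Theta_k:=\theta_1+\dots+\theta_k$ satisfies*

$$\sum_{k=1}^J\big\|\varepsilon(I(\Theta_kw_k))-\bar\Theta_k\,\varepsilon(w_k)\big\|_2^2\le C\varrho^{-d}A^2. \tag{5.8}$$

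*Proof. Step 1: norms on slices.* For an element $T$, let $h_T$ be its diameter and $\pi_iT$ its projection onto the $i$th axis. In the continuous and discrete cases, respectively, define

$$N_i(t)^2:=\sum_k\|w_k\|^2_{L^2(\{x_i=t\})},\qquad N_i(t)^2:=\sum_k\sum_{T:\,t\in\pi_iT}h_T^{d-1}\|w_k\|_{L^\infty(T)}^2 .$$

We claim that

$$\int N_i^2\,dt\le CA^2\quad(d=2),\qquad\quad|\{N_i>\gamma\}|\le CA/\gamma\quad(d=3,\ \gamma>0). \tag{5.9}$$

For $d=2$ this follows from (5.4) and, in the discrete case, equivalence of norms on affine functions. For $d=3$ the continuous case follows from Lemma 5.2.

In the remaining case, put $F_{k,T}(t):=\|w_k\|_{L^2(T\cap\{x_i=t\})}$. Let $\mathcal M$ be the uncentred maximal operator on $\mathbb R$. For $t\in\pi_iT$, the Cauchy–Schwarz inequality on slices and shape regularity give

$$\mathcal MF_{k,T}(t)\ge h_T^{-1}\int F_{k,T}\ge C^{-1}h_T^{-2}\|w_k\|_{L^1(T)}\ge C^{-1}h_T\|w_k\|_{L^\infty(T)}.$$

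Thus $N_i\le C\big(\sum_{k,T}(\mathcal MF_{k,T})^2\big)^{1/2}$. The Fefferman–Stein inequality [FS] states that

$$\Big|\Big\{\Big(\sum(\mathcal MF_{k,T})^2\Big)^{1/2}>\gamma\Big\}\Big|\le\frac C\gamma\int\Big(\sum F_{k,T}^2\Big)^{1/2}dt .$$

By Lemma 5.2, the last integral is at most $CA$. This proves (5.9).

*Step 2: good slices.* Put $a:=\varrho/4$ and fix $i$. For $l\in\mathbb Z$, let $\gamma_l$ be a median of $N_i$ on $[la,(l+1)a]$. Thus $N_i\le\gamma_l$ on a subset $G_l$ of that interval of measure $a/2$, and $N_i\ge\gamma_l$ on a subset of measure at least $a/2$. Then

$$\sum_l\gamma_l^2\le Ca^{1-d}A^2 .$$

For $d=2$ this is immediate from (5.9). For $d=3$, (5.9) shows that the $k$th largest median is at most $CA/(ak)$.

Define

$$H_l(t):=\tfrac2a\,|G_l\cap(-\infty,t)|,\qquad\zeta^i_l:=H_{l-1}-H_l .$$

The functions $\zeta_l^i$ are nonnegative, Lipschitz, supported in $[(l-1)a,(l+1)a]$, and sum to one. The function $g_i:=\sum_l|(\zeta^i_l)'|$ equals $4/a$ on $\bigcup_lG_l$ and zero elsewhere. Hence

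$$\int g_i^2N_i^2\,dt\le\frac8a\sum_l\gamma_l^2\le C\varrho^{-d}A^2. \tag{5.10}$$

*Step 3: the partition.* The products $\prod_i\zeta^i_{l_i}(x_i)$ form a partition of unity whose supports have diameter less than $\varrho$. Assign each product to an index $j$ such that the part of its support in $\Omega$ lies in $\Omega_j$. Let $\theta_j$ be the sum of the products assigned to $j$. Then $|\partial_i\Theta_k(x)|\le g_i(x_i)$ almost everywhere.

In the continuous case, the expression in (5.8) is $\operatorname{sym}(w_k\otimes\nabla\Theta_k)$. In the discrete case, on $T$ it equals $\varepsilon\big(I((\Theta_k-\bar\Theta_k|_T)w_k)\big)$. Its squared $L^2(T)$ norm is at most

$$Ch_T^{d-2}(\operatorname{osc}_T\Theta_k)^2\|w_k\|_{L^\infty(T)}^2\le Ch_T^{d-1}\|w_k\|_{L^\infty(T)}^2\sum_i\int_{\pi_iT}g_i^2\,dt,$$

because $\operatorname{osc}_T\Theta_k\le\sum_i\int_{\pi_iT}g_i$. In both cases, the left-hand side of (5.8) is at most $C\sum_i\int g_i^2N_i^2$. Now apply (5.10). □

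### 5.4. Proof of Theorem 5.1

Fix a sweep $z^k=(u^k,p^k)$, $k=0,\dots,J$, and a point $y=(\hat u,\hat p)$ with $f(y)\le f(z^J)$. Apply Lemma 5.3 to $w_k:=\hat u-u^k$, and put $\Theta_0:=0$.

For a Lipschitz function $\theta$, write $\theta\circ(u,p):=(I(\theta u),\bar\theta p)$. Define

$$s_k:=\Theta_k\circ(y-z^k).$$

Then $s_0=0$, $s_J=y-z^J$, and

$$\eta_j=s_j-s_{j-1}=\theta_j\circ(y-z^j)+\Theta_{j-1}\circ(z^{j-1}-z^j)\in X_j .$$

The plastic strain of $z^j+\eta_j$ is the pointwise convex combination

$$\bar\theta_j\,\hat p+\bar\Theta_{j-1}\,p^{j-1}+(1-\bar\Theta_j)\,p^j .$$

Consequently,

$$\psi(z^j+\eta_j)-\psi(z^j)\le\int_\Omega\Big(\bar\theta_jW(x,\hat p)+\bar\Theta_{j-1}W(x,p^{j-1})-\bar\Theta_jW(x,p^j)\Big)dx .$$

The sum over $j$ telescopes to (2.3), so $(s_k)$ is a splitting.

Its elastic strains are

$$e(s_k)=\bar\Theta_k\,e(y-z^k)+\big(\varepsilon(I(\Theta_kw_k))-\bar\Theta_k\varepsilon(w_k)\big).$$

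By (4.3), $\|y-z^k\|_X^2\le4\delta_n/\alpha$. Moreover,

$$\|\varepsilon(w_k)\|_1\le|\Omega|^{1/2}\|y-z^k\|_X+\|\hat p-p^k\|_1 .$$

Lemma 5.3 therefore gives

$$K_n(y)^2\le C\beta\Big(\frac{\delta_n}\alpha+\frac1{|\Omega|}\max_k\|\hat p-p^k\|_1^2\Big). \tag{5.11}$$

If $\mu>0$, then (4.2) gives $\|\hat p-p^k\|_1\le2E_0/\mu$ and $\delta_n\le E_0$. If $\kappa>0$, then (4.3) gives $\|\hat p-p^k\|_1^2\le8|\Omega|\delta_n/\kappa$. Thus Theorem 2.1(b) applies with

$$R^2=C\beta\Big(\frac{E_0}\alpha+\frac{E_0^2}{\mu^2|\Omega|}\Big),\qquad\text{respectively}\qquad\Lambda=C\beta\Big(\frac1\alpha+\frac1\kappa\Big).$$

Since $\beta\ge1$ and $L\ge2\alpha$, the remaining terms in Theorem 2.1(b) can be absorbed. This proves (5.2) and (5.3). □

### 5.5. Optimality

The following lower bounds concern the continuous case with exact local solves, $\lambda=0$.

**Theorem 5.2.** *Fix $d\in\{2,3\}$ and $J\ge2$. There are a smooth bounded domain $\Omega$, two overlapping subdomains, and $c>0$ with the following property. For every $n\ge1$ and $0<\kappa\le c/n$, each assertion below holds for some problem from Example 4.1 and some initial value, with $\alpha=1/2$, $L=1$, $\mu\ge c$ and $E_0\le1/c$.*

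*(a) With the two subspaces (5.1), $\delta_n\ge\max\{c/n,\ \delta_0/8\}$.*

*(b) With any $J$ closed subspaces, each consisting only of pairs $(u,0)$ or only of pairs $(0,p)$, $\delta_n\ge c$.*

Part (a) shows that the order $1/n$ in (5.2) is optimal. Taking $n=\lfloor c/\kappa\rfloor$, it also shows that any contraction number valid for all these problems is at least $8^{-1/n}\ge1-C\kappa$. Part (b) applies to the separate updates of [C, §§5.1, 5.2]. In the worst case they need at least of the order of $1/\kappa$ sweeps to reach a fixed accuracy, whereas (5.2) bounds this number independently of $\kappa$.

*Proof. Geometry.* Put $r:=(x_1^2+x_2^2)^{1/2}$. Let $\xi:=r$ if $d=2$, and $\xi:=((r-5)^2+x_3^2)^{1/2}$ if $d=3$. The domain $\Omega:=\{1<\xi<4\}$ is an annulus or a hollow torus. Define

$$A_1:=\{1<\xi<2\},\qquad B:=\{2<\xi<3\},\qquad A_2:=\{3<\xi<4\},$$

and take $\Omega_1:=\{1<\xi<2.6\}$ and $\Omega_2:=\{2.4<\xi<4\}$.

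Let $V$ be the rotation field $(-x_2,x_1)$, with third component zero if $d=3$. Put

$$N:=\operatorname{sym}(V\otimes\nabla\xi),\qquad S:=r^{-3}\xi^{2-d}N,\qquad\Gamma:=\int_{A_2}S:N\,dx>0 .$$

Both fields are trace-free, smooth and nowhere zero on $\overline\Omega$. For Lipschitz $G$, one has $\varepsilon(G(\xi)V)=G'(\xi)N$. Every axisymmetric field $v$ orthogonal to $V$ satisfies

$$\operatorname{div}\operatorname{sym}(V\otimes v)=\tfrac12r^{-2}\operatorname{div}(r^2v)\,V .$$

For $v=r^{-3}\xi^{2-d}\nabla\xi$, we have $\operatorname{div}(r^2v)=0$. Hence $\operatorname{div}S=0$.

*Data.* For $t,b\in(0,1]$, let $A_b:=\{1<\xi<1+b\}$. Set $\sigma_y=|S|$ in $A_b$, $\sigma_y=\infty$ in $B$, and $\sigma_y=(1+t)|S|$ elsewhere. Use isotropic hardening with

$$\mathbb C=\mathrm{Id},\qquad\tau=0,\qquad a^\circ=0,\qquad p^\circ=-S-N1_{A_2}.$$

Write $\tilde p:=p-p^\circ$ and $\tilde e:=e(z)-S=\varepsilon(u)+N1_{A_2}-\tilde p$. Finite energy forces $\tilde p=0$ in $B$. Since $\int_\Omega S:\varepsilon(u)=0$, after subtracting a fixed constant we have

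$$f=\tfrac12\|\tilde e\|_2^2+\int_\Omega\big(\sigma_y|\tilde p|-S:\tilde p\big)dx+\tfrac\kappa2\|\tilde p\|_2^2\ \ge\ \tfrac12\|\tilde e\|_2^2+t\int_{\Omega\setminus A_b}|S||\tilde p|\,dx. \tag{5.12}$$

Start from $u=0$ and $\tilde p=N1_{A_2}$. Then $\mu=\min|S|$ is admissible, $E_0$ is uniformly bounded, and $f(z_0)\le t\Gamma+C\kappa$.

For comparison, take $u=G(\xi)V$ with $G(\xi)=\min\{(\xi-1)/b,\,1,\,4-\xi\}$, and $\tilde p=b^{-1}N1_{A_b}$. This pair has $\tilde e=0$ and shows

$$0\le\inf f\le C\kappa/b. \tag{5.13}$$

By (3.2) and (H1), each local step has seminorm at most $2\sqrt{d_j}$. Summing over $n$ sweeps with at most $J$ subspaces gives

$$\sum_{0<\nu\le n}\|z_\nu-z_{\nu^-}\|_X\le2\sqrt{nJf(z_0)}, \tag{5.14}$$

where $z_{\nu^-}$ is the predecessor of $z_\nu$.

*Proof of (a).* Take $b=1$. Each displacement correction vanishes on a fixed open part of the connected set $B$, and no correction changes $\tilde p$ in $B$. Korn's inequality on $B$ and (5.14) yield

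$$\|u_n\|_{L^2(B)}\le C\sqrt{nf(z_0)} .$$

Let $\zeta$ equal $0$ in $A_1$, $\xi-2$ in $B$, and $1$ in $A_2$. Integration by parts gives $\int_\Omega\zeta S:\varepsilon(u)=-\int_B(S\nabla\xi)\cdot u$. Insert $\varepsilon(u)=\tilde e-N1_{A_2}+\tilde p$ and use (5.12) at $z_n$:

$$\Gamma=\int_B(S\nabla\xi)\cdot u_n+\int_\Omega\zeta S:\tilde e_n+\int_{A_2}S:\tilde p_n\le C\sqrt{nf(z_0)}+f(z_n)/t .$$

Choose $t=t_0/n$ with a small fixed $t_0$, and then $c$ small compared with $t_0$. Then $f(z_0)\le2t\Gamma$, the square-root term is at most $\Gamma/2$, and $\inf f\le t\Gamma/4$ by (5.13). Hence $f(z_n)\ge t\Gamma/2$ and

$$\delta_n\ge t\Gamma/4\ge\delta_0/8 .$$

*Proof of (b).* Take $t=1$. A step that changes $p$ leaves $u$ fixed, so its seminorm is the $L^2$ norm of that change. Initially $\tilde p=0$ in $A_b$. Thus (5.14) gives $\|\tilde p_n\|_{L^2(A_b)}\le C\sqrt{nJ}$. From $\int_\Omega S:\varepsilon(u_n)=0$ and (5.12),

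$$\Gamma=\int_\Omega S:\tilde e_n+\int_\Omega S:\tilde p_n\le C\sqrt{f(z_n)}+f(z_n)+C\sqrt{bnJ}.$$

Choose $b=b_0/n$ so that the last term is at most $\Gamma/2$. Then $f(z_n)\ge c_1$ for a fixed $c_1>0$. For small $c$, (5.13) gives $\inf f\le c_1/2$, and so $\delta_n\ge c_1/2$. □

### 5.6. Remarks

The sets $\Omega_j$ need not be connected, so $J$ may be the number of colours of a decomposition with many subdomains. Since (3.4) concerns a single sweep, any coarse-grid or Newton correction that does not increase the energy may be inserted between sweeps without affecting Theorem 5.1. The constants still depend on the overlap through $\beta$, and we do not claim that this dependence is optimal.

For continuous perfect plasticity, minimizers generally exist only after relaxation to displacements of bounded deformation [T]. Theorem 5.1(a) applies directly with $\lambda>0$. Together with (4.4), it gives convergence of the stresses in $L^2$ at the rate $n^{-1/2}$. Convergence of the displacements is not asserted for $\kappa=0$.
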